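# MINIMAX DETECTION OF A SIGNAL IN GAUSSIAN NOISE WITH UNKNOWN VARIANCES: INFINITELY MANY PHASE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

A $\beta$-Hölder signal $S$ on $[0,1]$ is observed at $n$ uniform random points in Gaussian noise whose standard deviations are i.i.d. and unobserved. A test must keep its level for every law of the standard deviations, and must have power whenever this law gives mass at least $m/n$ to $(0,\epsilon]$. For alternatives separated from zero in the median of $|S|$, we find the minimax separation radius up to a factor $n^{o(1)}$, for all $\beta>0$, $1\le m\le n$, and $\epsilon\le1$. If $\beta>1$, $m=n^\gamma$, and $\epsilon\le m^{-2\beta}$, the exponent of the radius has infinitely many break points as a function of $\gamma$. The same exponent holds for $L_2$ separation in a smaller range of $\gamma$, which contains all but finitely many of the break points. Bibliography: 14 titles.

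## 1. Introduction and main results

Suppose that the data are pairs $(X_i,Y_i)$ with

$$Y_i=S(X_i)+\sigma_i\xi_i,\qquad 1\le i\le n. \tag{1}$$

Here $X_i$ is uniform on $[0,1]$, $\xi_i$ is standard normal, $\sigma_i$ has an unknown law $G$ on $(0,\infty)$, and all these variables are independent. The $\sigma_i$ are not observed. We test the hypothesis $S=0$.

Ermakov [8] found asymptotically minimax tests in the white noise version of this problem, with a known noise intensity bounded away from zero and infinity. There, heteroscedasticity changes the constant but not the rate of the classical theory [11]. Tests that do not require the variances are also known [7, 10, 13]; under regularity conditions on the noise they attain the classical rates. These results do not tell what can be gained from a few unlabelled observations that are much more accurate than the rest.

For the estimation of a constant signal, this question was studied in [4]. Its standard minimax form is the *subset-of-signals model* of Liang and Yuan [12]: $m$ of the $n$ variances are small, and nothing is assumed about the others. Compton and Valiant [6] found the estimation rate up to logarithms; it has one phase transition, at $m=n^{1/4}$. See [9] for an empirical Bayes approach and [5] for linear regression.

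We solve the nonparametric detection problem in the i.i.d. version of this model. The answer differs sharply from both [8] and [6]. For example, let the smoothness be $2$, and let about $n^\gamma$ observations have negligible noise. Then the exponent of the detection rate changes its slope at each of the points

$$\gamma=\tfrac25,\ \tfrac3{10},\ \tfrac3{11},\ \tfrac{20}{77},\ \dots\ \longrightarrow\ \tfrac29 .$$

Let $\beta>0$ and $r=\lceil\beta\rceil-1$. Denote by $U$ the set of functions on $[0,1]$ with $|S^{(l)}|\le1$ for $0\le l\le r$ and $|S^{(r)}(x)-S^{(r)}(x')|\le|x-x'|^{\beta-r}$. For $1\le m\le n$ and $0<\epsilon\le1$, set

$$U(\rho)=\{S\in U:\ \operatorname{mes}\{|S|\ge\rho\}\ge1/2\},\qquad \mathcal G=\{G:\ G((0,\epsilon])\ge m/n\}.$$

The risk of a test $K$ and the minimax separation radius are

$$R(K,\rho)=\sup_{G}E_{0,G}K+\sup_{S\in U(\rho),\,G\in\mathcal G}E_{S,G}(1-K),\qquad \rho^*=\inf\{\rho:\ \inf_KR(K,\rho)\le1/2\}. \tag{2}$$

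The first supremum is over all laws $G$. A supremum over the empty set is zero, so $\rho^*\le1$.

Put $\lambda=\log n$. Denote by $\chi(D)$ the indicator of an event $D$ and by $\varphi_\sigma$ the $N(0,\sigma^2)$ density. Positive constants $C,c$ depend only on $\beta$ and, where an integer $j$ has been fixed, on $j$. We write $x\lesssim y$ if $x\le C\lambda^Cy$. Throughout, $n$ is large.

Let us define the rate. Set $N=m^{4/3}n^{-1/3}$. For an integer $j\ge1$ and $t,u\in(0,1]$, put

$$e_j=\sum_{i=1}^{j-1}(i\wedge\beta),\qquad V_j(t,u)=\prod_{i=1}^{j-1}\max(u,t^{i\wedge\beta}).$$

To an amplitude $\theta$ we always attach the length $h=\theta^{1/\beta}$. For $j\ge2$ and $\theta\ge\epsilon$, set

$$A_j=m^j(th)^{j-1},\qquad L_j=\frac{(m\,n^{-1/2}h^{1/4})^j}{V_j(t,\epsilon/\theta)},$$

$$\rho_j=\inf\{\theta\ge\epsilon:\ A_j\min(1,L_j)\ge1\ \text{for some }t\in(0,1]\}. \tag{3}$$

Roughly, $A_j$ is the number of $j$-tuples of accurate observations that fit in a window of length $th$, and $L_j$ is the likelihood ratio of one such tuple under the least favourable noise. Finally,

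$$\bar\rho=\begin{cases}(\epsilon^2/N)^{2\beta/(4\beta+1)}&\text{if }\epsilon>N^{-2\beta}\quad\text{(case (a))},\\[2pt] \min(1,\inf_{j\ge2}\rho_j)&\text{if }\epsilon\le N^{-2\beta}\quad\text{(case (b))}.\end{cases}$$

Next we define the tests. Fix $j\ge2$ and large constants $C_0,C_1$. The parameters $\theta,u,t\le1$ and $\delta\ge\theta$ run over the integer powers of $2$ in $[n^{-2\beta-1},n]$, except that $t$ in (T3) is determined by $u$. Divide $[0,1]$ into $\lceil C_0/(th)\rceil$ equal intervals, called *$t$-cells*. Let $z\in[0,1]$ be the affine coordinate on a cell, and let $z_i$ be the coordinate of $X_i$. Denote by $\mathcal P_k$ the set of polynomials $P(z)=\sum_{l<k}c_lz^l$ with $|c_l|\le C_1t^l$.

**(T1)** Put $\psi_i=\operatorname{sign}(Y_i)\chi(|Y_i|\le32\delta)$. Reject if $\sum\psi_i\psi_{i'}>\lambda^2(\sum|\psi_i\psi_{i'}|)^{1/2}$. Both sums are over the ordered pairs $i\ne i'$ with $X_i,X_{i'}$ in the same $1$-cell.

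**(T2)** Put $w=\max(u,t^{(j-1)\wedge\beta})$. Call $j$ observations in one $t$-cell *aligned* if, for some $P\in\mathcal P_{r+1}$, they all satisfy $\theta\le|Y_i|\le9\theta$ and $\big||Y_i|/\theta-P(z_i)\big|\le C_1w$. Let $n_I$ be the number of observations in the cell $I$ with $|Y_i|\le9\theta$. Reject if some $j$ observations are aligned and $V_j(t,u)\sum_I\binom{n_I}{j}\le\lambda^{-4}$.

**(T3)** Let $k_j$ be the largest integer with $k_j(k_j-1)/2<j-1$. Put $s=\beta\wedge k_j$, $k=\lceil s\rceil$, and $t=u^{1/s}$. For $P\in\mathcal P_k$, set $\phi_P(z,y)=\chi(\theta\le y\le9\theta,\ |y/\theta-P(z)|\le C_1u)$ and

$$\psi_{a,P}(z,y)=\begin{cases}\operatorname{sign}(y)\,\phi_P(z,|y|),&a=1,2,\\ \phi_P(z,|y|)-\phi_P(z,|y|-20\theta),&3\le a\le j.\end{cases}$$

Let $I_a$ be the part of the $t$-cell $I$ where $(2a-1)/(2j)\le z\le a/j$. With $dP=\prod_{l<k}(dc_l/u)$, define

$$T_I=\int_{\mathcal P_k}\prod_{a=1}^j\Big(\sum_{X_i\in I_a}\psi_{a,P}(z_i,Y_i)\Big)dP .$$

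Reject if $\sum_IT_I>\lambda^2(\sum_IT_I^2)^{1/2}$.

The test $K_j$ rejects if at least one of these tests rejects. If $j=2$ or $\beta\le1$, only (T1) is used. All tests are applied to the first $\min(n,n')$ observations, where $n'$ is an independent Poisson variable with mean $n/2$. Note that $K_j$ depends on neither $m$ nor $\epsilon$.

**Theorem 1.** *Let $\beta>0$. Uniformly in $1\le m\le n$ and $0<\epsilon\le1$,*

$$\rho^*=n^{o(1)}\bar\rho .$$

*More precisely, $\inf_KR(K,\lambda^{-C}\bar\rho)\to1$. In case* (a), *$R(K_2,\lambda^C\bar\rho)\to0$. In case* (b), *$R(K_j,\lambda^C\rho_j)\to0$ for each fixed $j\ge2$.*

**Remark 1.** Case (a) gives the classical rate with effective sample size $N$. The same $N$ governs the estimation of a constant when $m\ge n^{1/4}$ [6]. If $\beta\le1$, then $\bar\rho=\min(1,N^{-2\beta})$ in case (b). Thus the indices $j\ge3$ matter only for $\beta>1$.

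**Remark 2.** The level of $K_j$ tends to zero conditionally on all $X_i$ and $\sigma_i$. Under the hypothesis, the variances may therefore depend on the design in any way. The lower bound uses the fact that in (2) the level is controlled for all $G$, not only for $G\in\mathcal G$.

**Remark 3.** The truncated signs in (T1) adapt the balance statistics of [6]. Counting points in thin polynomial strips comes from work on detecting a curve in uniform clutter [1, 2], where the threshold is $M^{1/(1+\beta)}$ curve points among $M$ clutter points. Hiding a random mean in the variance is a device from variance estimation [14]. Lemma 1 below is a form of local nondeterminism [3], and Lemma 2 combines a cluster expansion with a truncated second moment bound.

For small $\epsilon$ the rate is explicit. Put

$$\kappa_j(\gamma)=\beta\,\frac{\gamma\,(1+e_j/(j-1))-1/2}{1/4+e_j/j},\qquad \kappa(\gamma)=\max\Big(0,\ \sup_{j\ge2}\kappa_j(\gamma)\Big).$$

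**Theorem 2.** *Let $\beta>1$, $m=n^\gamma$ with $0\le\gamma\le1$, and $\epsilon\le m^{-2\beta}$. Then*

$$\rho^*=n^{-\kappa(\gamma)+o(1)}.$$

*We have $\kappa(\gamma)>0$ if and only if $\gamma>1/(2+2\beta)$, and $\kappa=\kappa_2$ on $[2/5,1]$. There is a strictly decreasing sequence $\gamma_j$, $j\ge r+1$, with $\gamma_{r+1}\le2/5$ and limit $\gamma_\infty>1/(2+2\beta)$, that has the following property. For $j\ge r+2$ and $\gamma_j<\gamma<\gamma_{j-1}$, the supremum defining $\kappa(\gamma)$ is attained at $j$ and only at $j$. Hence the slope of $\kappa$ jumps at every $\gamma_j$, $j\ge r+2$.*

For $\beta=2$, one has

$$\kappa_j(\gamma)=\frac{8j\gamma}{3(j-1)}-\frac{4j}{3(3j-4)},\qquad \gamma_j=\frac{2j(j-1)}{(3j-1)(3j-4)} .$$

## 2. Alternatives separated in the $L_2$-norm

Define $\rho^*_{L_2}$ by (2), with $U(\rho)$ replaced by $\{S\in U:\|S\|_2\ge\rho\}$. This is the separation used in [8]. The alternatives now include signals that are large on a small set. Near the accumulation point $\gamma_\infty$, such signals do not change the exponent.

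**Theorem 3.** *Let $\beta>1$. There is $\gamma^*>\gamma_\infty$ such that, for $m=n^\gamma$ with $0\le\gamma\le\gamma^*$ and $\epsilon\le m^{-2\beta}$,*

$$\rho^*_{L_2}=n^{-\kappa(\gamma)+o(1)} .$$

*In particular, the exponent of the $L_2$ separation radius has infinitely many break points.*

The bound $\rho^*_{L_2}\ge\rho^*/\sqrt2$ holds for all values of the parameters. We do not determine the $L_2$ radius outside the range of Theorem 3.

## 3. Proof of Theorem 1

We first record some properties of (3). The inequality $A_j\ge1$ forces $th\ge m^{-2}$. Hence $\rho_j\ge m^{-2\beta}$, and $\rho_j$ does not depend on $\epsilon$ as long as $\epsilon\le m^{-2\beta}$. In case (a), $m^{-2\beta}\le N^{-2\beta}<\bar\rho<\epsilon$. Further,

$$A_jL_j=h^{j/2-1}(N^2h)^{3j/4}\,t^{j-1}/V_j(t,\epsilon/\theta). \tag{4}$$

Consider case (b). Since $V_2\ge t$, with equality at $t=1$, formula (4) gives $\rho_2=N^{-2\beta}$. If $\beta\le1$, then $V_j\ge t^{j-1}$, so $\bar\rho=\min(1,\rho_2)$. For every $\beta$,

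$$A_j\min(1,L_j)\le1\quad\text{at }\theta=\bar\rho,\ \text{for all }j\ge2,\ t\in(0,1]. \tag{5}$$

This follows by continuity if $\bar\rho>\epsilon$, and from (4) with $V_j=1$ if $\bar\rho=\epsilon$.

### The lower bound

In this part, constants do not depend on $j$. Put

$$h_0=\bar\rho^{1/\beta},\qquad \Gamma=\lambda^9,\qquad h=h_0/\Gamma,\qquad\theta=h^\beta,\qquad b=n^{-1/2}h_0^{-1/4}\le1,\qquad p=m/n .$$

Take a smooth function $\Psi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{a\in\mathbb Z}\Psi^2(x-a)=1$. Define

$$Z(x)=\sum_{k\ge0:\ 2^k\le4n^3}2^{-k\beta}\sum_{a\in\mathbb Z}\Psi(2^kx-a)\sum_{l=0}^r\big(\zeta_{kal}\cos(l2^kx)+\zeta'_{kal}\sin(l2^kx)\big),$$

with independent standard normal coefficients. The variance of $Z(x)$ is a constant, at least $1$. The restrictions of $Z$ to sets at distance at least $2$ involve disjoint sets of coefficients.

**Lemma 1.** *Let $x_1<\dots<x_j$, $j\ge2$, and suppose that $g_l=\min(1,x_{l+1}-x_l)\ge n^{-3}$ for all $l$. Let $t$ be the geometric mean of $g_1,\dots,g_{j-1}$, and let $\Sigma$ be the covariance matrix of $Z(x_1),\dots,Z(x_j)$. Then, for $0<u\le1$,*

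$$\det(\Sigma+u^2I)^{1/2}\ge c^jV_j(t,u).$$

*Proof.* Put $d_{li}=\min(1,x_l-x_{l-i})$ for $i<l$, and $d_{li}=1$ for $i\ge l$. Fix $l$. Choose $k\ge1$ with $2\le2^kd_{l,r+1}<4$, and $a$ with $\Psi^2(2^kx_l-a)\ge1/2$. The function

$$\psi(x)=2^{-k\beta}\Psi(2^kx-a)\prod_{i\le r:\ 2^kd_{li}<2}\sin\big(2^k(x-x_{l-i})\big)$$

vanishes at $x_1,\dots,x_{l-1}$. It equals $E[\zeta Z(x)]$ for a linear combination $\zeta$ of the coefficients with $E\zeta^2\le C$. So $\zeta$ is independent of $Z(x_1),\dots,Z(x_{l-1})$, and

$$\operatorname{Var}^{1/2}\big(Z(x_l)\mid Z(x_1),\dots,Z(x_{l-1})\big)\ge c|\psi(x_l)|\ge c\,d_{l,r+1}^{\beta-r}\prod_{i=1}^rd_{li}. \tag{6}$$

We claim that $\prod_ld_{li}\ge t^{j-i}$ for $1\le i<j$. For $l>i$, we have $d_{li}\ge\max(g_{l-i},\dots,g_{l-1})$. If exactly $q$ of the numbers $-\log g_l$ exceed a level $y>0$, then at most $(q-i+1)_+\le q(j-i)/(j-1)$ of the numbers $-\log d_{li}$ exceed it. Integration over $y$ proves the claim. Multiplying (6) over $l$, we obtain

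$$(\det\Sigma)^{1/2}\ge c^jt^{e_j}, \tag{7}$$

because $\sum_{i<j}\big((i\wedge\beta)-((i-1)\wedge\beta)\big)(j-i)=e_j$.

Finally, $V_j(t,u)=t^{e_q}u^{j-q}$ for some $1\le q\le j$. Let $D$ consist of $x_1$ and the right endpoints of the $q-1$ largest gaps. The geometric mean of the truncated gaps of $D$ is at least $t$. So (7) gives $(\det\Sigma_D)^{1/2}\ge c^qt^{e_q}$ for the corresponding principal minor; for $q=1$ this is obvious. It remains to use $\det(\Sigma+u^2I)\ge u^{2(j-q)}\det\Sigma_D$. □

The prior is the law of $S(x)=\lambda^{-3}\theta Z(x/h)$, $x\in[0,1]$, conditioned on all the coefficients involved being at most $\lambda$ in absolute value. The coefficients remain independent. There are at most $n^C$ of them, so the condition fails with probability $o(n^{-2})$.

After conditioning, each level $k$ of $Z$ has $\beta$-Hölder norm at most $C\lambda$. Hence $S\in U$ and $|S|\le\theta$. Before conditioning, $P(|Z(x)|\le1/\lambda)\le1/\lambda$. By the Markov inequality, $S\in U(\lambda^{-4}\theta)$ with prior probability tending to one.

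It suffices to treat a Poisson number of observations with mean $2n$. We shall choose $G\in\mathcal G$; let $g=\int\varphi_\sigma\,dG(\sigma)$. Let $P_1$ be the mixture of the laws $P_{S,G}$ over the prior. Let $P_0$ be the law under which, given the design, the $Y_i$ are independent with densities $E_Sg(\cdot-S(X_i))$.

These densities are within $o(n^{-2})$ in $L_1$ of the convolution of $g$ with one fixed centered normal density. That convolution is again a Gaussian scale mixture. So $P_0$ is within $o(1)$ in total variation of a law from the hypothesis, and it suffices to prove

$$\|P_1-P_0\|_{TV}\to0. \tag{8}$$

In case (b) with $p>1/2$, we have $h\le Cn^{-2}/\Gamma$. With probability tending to one, all spacings of the design then exceed $2h$, and the conditional laws under $P_1$ and $P_0$ coincide. We exclude this situation from now on.

*In case* (b), put $u=\epsilon/\bar\rho$ and $\sigma=4\theta/b$. Let $G$ have mass $p$ at $u\theta\le\epsilon$ and mass $1-p$ at $\sigma$. For small $c$, the function $f(y)=cb\theta^{-1}\exp(-y^2/(16\theta^2))$ satisfies $f\le\frac12(1-p)\varphi_\sigma(\cdot-v)$ for all $|v|\le\theta$. Write

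$$g(y-v)=\big[p\varphi_{u\theta}(y-v)+f(y)\big]+\big[(1-p)\varphi_\sigma(y-v)-f(y)\big].$$

Call an observation *marked* if it comes from the first bracket. The probability $q$ of this does not depend on $v$. We reveal the marks under both $P_1$ and $P_0$, which can only increase the distance. Let $w_v$ be the second bracket, normalized to be a density. Since $4\theta^2/\sigma^2\le b^2$,

$$\int(w_v-w_{v'})^2/w_{v'}\le Cb^2\qquad\text{for }|v|,|v'|\le\theta. \tag{9}$$

*In case* (a), let $G$ have mass $p$ at $\epsilon$ and mass $1-p$ at $\sigma=\epsilon p^{-2/3}$. No observation is marked, and $w_v=g(\cdot-v)$. We have $g\ge(\epsilon/\sigma)\varphi_\epsilon$ and $g\ge(1-p)\varphi_\sigma$. So the left side of (9) is at most

$$C\theta^2(p^2\sigma\epsilon^{-3}+\sigma^{-2})\le CN\bar\rho^2/(n\epsilon^2)=Cb^2,$$

and (9) holds again.

Condition on the design and the marks. Cut $[0,1]$ into consecutive *blocks* of length $h$, the last possibly shorter. A *unit* is either one marked response or the vector of all unmarked responses in one block. Two units are adjacent if the numbers of their blocks differ by at most $2$. A *cluster* is a nonempty connected set of units.

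For a unit $a$, let $1+\Delta_a(S)$ be its likelihood ratio, for a given $S$, with respect to $P_0$. For a cluster $\mathcal C$, put $H_{\mathcal C}=E_S\prod_{a\in\mathcal C}\Delta_a(S)$. The conditional likelihood ratio of $P_1$ to $P_0$ is $\mathcal L=E_S\prod_a(1+\Delta_a(S))$. Norms below are taken under the conditional law $P_0$.

**Lemma 2.** *Let $W=\sum_{\mathcal C}\min(\|H_{\mathcal C}\|_1,\|H_{\mathcal C}\|_2^2)$. Then*

$$\|\mathcal L-1\|_1\le(e^W-1)^{1/2}+e^{W/2}(e^W-1).$$

*Proof.* Nonadjacent clusters involve disjoint sets of prior coefficients. Hence $\mathcal L=\sum_{\mathcal F}\prod_{\mathcal C\in\mathcal F}H_{\mathcal C}$, where $\mathcal F$ runs over the families of mutually nonadjacent clusters. Call $\mathcal C$ *heavy* if $\|H_{\mathcal C}\|_1<\|H_{\mathcal C}\|_2^2$. Grouping the families by their heavy part $\mathcal F_1$, we get

$$\mathcal L=\sum_{\mathcal F_1}\mathcal L_{\mathcal F_1}\prod_{\mathcal C\in\mathcal F_1}H_{\mathcal C},$$

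where $\mathcal L_{\mathcal F_1}$ is the sum over the compatible families of clusters that are not heavy. It is independent of the units in $\mathcal F_1$. Its terms are orthogonal, since $H_{\mathcal C}$ has mean zero in each of its units and a family is determined by its union. Thus $\|\mathcal L_{\mathcal F_1}\|_2^2\le e^W$ and $\|\mathcal L_\emptyset-1\|_2^2\le e^W-1$. The terms with $\mathcal F_1\ne\emptyset$ have total $L_1$-norm at most $e^{W/2}(e^W-1)$. □

It remains to show that $W\to0$ in probability. Let a block $a$ contain $n_a$ unmarked observations. By (9) and convexity,

$$\|\Delta_a(S)\|_2^2\le\eta_a:=(1+Cb^2)^{n_a}-1 .$$

Expand $\Delta_a$ over the subsets of the responses in the block. The terms are orthogonal, and those of first order vanish after averaging over $S$. Hence $\|H_{\{a\}}\|_2^2\le\eta_a-Cb^2n_a$. The $n_a$ are independent Poisson variables, independent of the marked points. With $\eta=Cnhb^2=Ch/\sqrt{h_0}$, we get

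$$E\eta_a\le\eta,\qquad E\|H_{\{a\}}\|_2^2\le\eta^2,\qquad \eta^2/h\le C/\Gamma . \tag{10}$$

With probability tending to one, all spacings of the design exceed $n^{-3}$. We may therefore sum only over clusters whose marked points have this property.

Let $\mathcal C$ consist of a set $D$ of $j\ge1$ marked points and a set $\mathcal B$ of blocks. Let $\bar p_i\ge f/q$ be the $P_0$-density of the marked response $Y_i$. We have

$$|\Delta_i(S)|\le\frac{p\,[\varphi_{u\theta}(Y_i-S(X_i))+E_{S'}\varphi_{u\theta}(Y_i-S'(X_i))]}{q\,\bar p_i(Y_i)},$$

where $S'$ is an independent copy of $S$. Therefore

$$E_S\prod_{i\in D}|\Delta_i(S)|\le(2p/q)^j\,\Phi(Y_D)\Big/\prod_{i\in D}\bar p_i(Y_i).$$

Here $\Phi$ is an average of densities of vectors $(S_i(X_i)+u\theta\xi_i)_{i\in D}$, in which some of the $S_i$ equal $S$ and the others are independent copies.

Apply Lemma 1 to the points $X_i/h$, $i\in D$, and let $t$ be as in that lemma. Passing to independent copies can only increase the determinant, by the Hadamard–Fischer inequality. The conditioning of the prior costs a factor at most $2^j$. Hence $\sup\Phi\le(C\lambda^3/\theta)^j/V_j(t,u)$; for $j=1$ this holds with $V_1=1$. Since $|S_i|\le\theta$ and $u\le1$, we also have $\int\Phi/\prod_if(y_i)\le(C\theta/b)^j$. The Minkowski inequality in the unmarked responses now gives

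$$\|H_{\mathcal C}\|_1\le(2p/q)^j\prod_{a\in\mathcal B}\eta_a^{1/2},\qquad \|H_{\mathcal C}\|_2^2\le(C\lambda^3p/q)^jL_j(t)\prod_{a\in\mathcal B}\eta_a, \tag{11}$$

where $L_j(t)=(p/b)^j/V_j(t,u)$. For $j\ge2$, this is exactly the quantity $L_j$ in (5). For $j=0$, similarly, $\|H_{\mathcal C}\|_2^2\le\prod_{a\in\mathcal B}\eta_a$.

A cluster of $j+e$ units spans at most $2(j+e)$ blocks. So, given $D$, or given the first block when $j=0$, there are at most $C^{j+e}$ choices of $\mathcal B$ with $|\mathcal B|=e$. We bound the expected contributions to $W$ separately.

- For $j=0$, the contribution is at most $C\eta^2/h\le C/\Gamma$ by (10).
- For $j=1$, we have $H_{\mathcal C}=0$ if $\mathcal B=\emptyset$. The contribution is thus at most $C\lambda^3\eta\,np^2/b$. Since $h_0\le N^{-2}$, we have $np^2/b\le h_0^{-1/2}$, which gives the bound $C\lambda^3/\Gamma$.
- For $j\ge2$, let $y_1,\dots,y_{j-1}$ be the gaps of $D$ in units of $h$. Then $\sum y_l\le2(j+|\mathcal B|)$, so that

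$$\sum_{\mathcal B}E\prod_{a\in\mathcal B}(\eta_a^{1/2}+\eta_a)\le\sum_{\mathcal B}(2\sqrt\eta)^{|\mathcal B|}\le C^je^{-\sum y_l}.$$

The marked points form a Poisson process of intensity $2nq$. By (11), the expected contribution for a given $j\ge2$ is therefore at most

$$(C\lambda^3)^j\int_{[n^{-3},\infty)^{j-1}}m^jh^{j-1}\min(1,L_j(t))\,e^{-\sum y_l}\,dy .$$

By (5),

$$m^jh^{j-1}\min(1,L_j(t))\le(\Gamma t)^{1-j}=\Gamma^{1-j}\prod_l\min(1,y_l)^{-1}.$$

So this contribution is at most $(C\lambda^4)^j\Gamma^{1-j}$, and the sum over $j\ge2$ is $O(1/\lambda)$.

Thus $W\to0$ in probability. Lemma 2 gives (8), and the lower bound is proved.

### The upper bound

From now on $j$ is fixed. We first check the level, conditionally on the design and the $\sigma_i$. In (T1), the signs are independent and symmetric given the $|Y_i|$. In (T3), the $T_I$ are independent and symmetric, since changing all signs in $I_1$ changes the sign of $T_I$. By the Chebyshev inequality, each of these tests has level at most $2\lambda^{-4}$.

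In (T2), condition also on the set $\{i:|Y_i|\le9\theta\}$. For $i$ in this set, the density of $|Y_i|$ is nonincreasing, so it is at most $1/\theta$ on $[\theta,9\theta]$. The set $\mathcal P_{r+1}$ has a uniform $w$-net of size at most $C\prod_{l\le r}\max(1,t^l/w)$. Hence $j$ given observations are aligned with probability at most

$$Cw^j\prod_{l=0}^r\max(1,t^l/w)=C\prod_{l=0}^{j-1}\max(w,t^l)=CV_j(t,u).$$

So (T2) has level at most $C\lambda^{-4}$. There are $O(\lambda^3)$ tests in all, and the level of $K_j$ is $O(1/\lambda)$.

Under the alternative, we may treat the observations as a Poisson process, because $P(n'>n)\to0$. We call a test *consistent* under given conditions if its type II error tends to zero uniformly under them.

**Lemma 3.** *Let $\rho\ge n^{-2\beta}$ and $S\in U(\rho)$. There are a power of two $\theta\ge c\rho$ and disjoint intervals, each of length at least $ch$ and of total length at least $\tau=c/\lambda$, on which*

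$$2\theta\le|S|\le8\theta,\qquad|S^{(l)}|\le C\theta h^{-l}\quad(l\le r).$$

*If only $S\in U$ and $\|S\|_2\ge\rho$, the same holds with $\tau=c\rho^2/(\lambda\theta^2)$.*

*Proof.* Put $\vartheta(x)=\max_{l\le r}|S^{(l)}(x)|^{\beta/(\beta-l)}$, so that $|S|\le\vartheta\le1$. By the pigeonhole principle, there is a power of two $v\in[\rho/2,1]$ for which $E=\{v/2<\vartheta\le v\}$ has measure at least $c/\lambda$ in the first case, and at least $c\rho^2/(\lambda v^2)$ in the second.

For $x\in E$, consider $f(z)=S(x\pm v^{1/\beta}z)/v$ on $[0,1/2]$, with the sign chosen so that the argument stays in $[0,1]$. Then $1/2\le\max_{l\le r}|f^{(l)}(0)|\le1$, and $f^{(r)}$ has Hölder constant at most $1$. Such functions form a compact subset of $C^r$ that does not contain zero. So $c\le\max|f|\le C$, and $|f|\ge\frac12\max|f|$ on an interval of length $c$.

This gives an interval of the required kind, with one of finitely many values of $\theta/v$. Let $x$ run over a maximal $2v^{1/\beta}$-separated subset of $E$, and keep the most frequent $\theta$. □

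Fix these $\theta$ and $\tau$. Call a $t$-cell *good* if it lies in one of the intervals. For large $C_0$, there are at least $c\tau/(th)$ good cells. Put

$$b=(n\tau\sqrt h)^{-1/2},\qquad F(x)=G((0,x]),\qquad B(x)=E\min(1,x/\sigma_1)=\int_x^\infty\frac{xF(y)}{y^2}\,dy .$$

For every signal, $P(|Y_i|\le x\mid X_i)\le B(x)$. Also, $F\le B\le1$, and $B(x)/x$ is nonincreasing.

**Lemma 4.** *Either one of the tests* (T1) *is consistent, or*

$$B(\theta)\lesssim b,\qquad F(x)\lesssim(bx/\theta)^{3/2}\quad\text{for all }x\ge\theta. \tag{12}$$

*Proof.* For a $1$-cell $I$, let $\mu_I$ and $\nu_I$ be the expectations of $\sum\psi_i$ and $\sum|\psi_i|$ over the cell. Then $\nu_I\le\nu:=CnhB(\delta)$. For $T=\sum\psi_i\psi_{i'}$, the Poisson moment formulas give

$$ET=\sum_I\mu_I^2,\qquad \operatorname{Var}T=\sum_I(4\mu_I^2\nu_I+2\nu_I^2)\le4\nu ET+C\nu^2/h,$$

and $E\sum|\psi_i\psi_{i'}|\le C\nu^2/h$. In a good cell, with $v=|S(X_i)|\le8\delta$,

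$$\operatorname{sign}(S)\,E(\psi_i\mid X_i,\sigma_i)=\int_{-v}^v\big(\varphi_{\sigma_i}(y)-\varphi_{\sigma_i}(y+32\delta)\big)dy .$$

This is nonnegative, and it is at least $c\theta/\delta$ if $\sigma_i\le\delta$. Thus $ET\ge c(\tau/h)(nh\theta F(\delta)/\delta)^2$. By the Chebyshev and Markov inequalities, the test is consistent if $(\theta/\delta)^2F(\delta)^2\ge\lambda^3b^2B(\delta)$.

Suppose that this inequality fails for every admissible $\delta$. Then

$$(\theta/x)^2F(x)^2\lesssim b^2B(x)\qquad\text{for all }x\ge\theta;$$

for $x>n/2$ this is automatic, because $b^2\ge1/n$. Using $B(x)\le1$ and integrating, we get $B(\theta)\lesssim b$. Using then $B(x)\le xB(\theta)/\theta$, we get the second bound. □

We may assume that $\epsilon\ge n^{-2\beta}$: increasing $\epsilon$ to this value enlarges $\mathcal G$ and does not change the rates.

Let $S\in U(\rho)$ and $G\in\mathcal G$, and suppose that (12) holds. Taking $x=\max(\theta,\epsilon)$, we obtain $N\sqrt h\min(1,\theta/\epsilon)^2\lesssim1$. Hence

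$$\rho\lesssim\max\big(N^{-2\beta},\,(\epsilon^2/N)^{2\beta/(4\beta+1)}\big).$$

This proves the upper bound in case (a), and in case (b) if $j=2$ or $\beta\le1$.

Now let $\beta>1$ and $j\ge3$. For $u\le1$ and $0<M\le nF(u\theta)$, put

$$A(t)=M^j(th)^{j-1},\qquad L(t)=\frac{(M/(nb))^j}{V_j(t,u)} .$$

**Lemma 5.** *Assume* (12). *If $\tau A(t)\ge\lambda$ and $L(t)/A(t)\ge\lambda^C$ with $C$ large enough, then* (T2) *is consistent.*

*Proof.* In a good cell, $|S|/\theta$ is within $Ct^\beta\le Cw$ of its Taylor polynomial, which belongs to $\mathcal P_{r+1}$. So any $j$ observations there with $\sigma_i\le u\theta$ and $|\xi_i|\le1$ are aligned. The numbers of such observations in the good cells are independent Poisson variables with means at least $cMth$. The number of good cells, multiplied by $(Mth)^j$, is at least $c\tau A(t)\to\infty$. Hence one of these variables reaches $j$ with probability tending to one. Finally,

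$$V_j(t,u)\,E\sum_I\binom{n_I}j\le CV_j(t,u)(nB(\theta))^j(th)^{j-1}\lesssim A(t)/L(t),$$

and the Markov inequality completes the proof. □

For (T3), note that $j\ge k(k-1)/2+2\ge2k-1$. Thus

$$k\ge2,\qquad \frac{j-1}{2j}\le1-\frac kj . \tag{13}$$

**Lemma 6.** *Assume* (12) *with $\tau=c/\lambda$. Let $M=nF(u\theta)$ and $t=u^{1/s}$, and suppose that*

$$F(x)\le2F(u\theta)\Big(\frac x{u\theta}\Big)^{1-k/j}\ \ \text{for }u\theta\le x\le\theta,\qquad nb^{3/2}u^{1-k/j}\le M. \tag{14}$$

*If $\min(A(t),A(t)L(t),1/t)\ge\lambda^C$ with $C$ large enough, then* (T3) *is consistent.*

*Proof.* Put $\nu=Mth$, $\omega(x)=(1+|x|/u)^{-k/j}$, and $R_l=t^l/u$, so that $R_0\ge\dots\ge R_{k-1}\ge1$. Let $Q=\prod_{l<k}R_l$. Then $Qu^j=V_j(t,u)$ and $Qu^k\le t$.

*An integral bound.* Let $z_1,\dots,z_f$, $0\le f\le j$, lie in different parts $I_a$ of a cell. We claim that, for arbitrary real $v_1,\dots,v_f$,

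$$\int_{\mathcal P_k}\prod_{a=1}^f\omega(P(z_a)-v_a)\,dP\lesssim Q^{1-f/j}. \tag{15}$$

First let $f\le k$ and $0<\alpha\le1$. For $l<f$, replace the basis monomial $z^l$ by $(z-z_1)\cdots(z-z_l)$. The Jacobian is one, and the new coefficients are bounded by $Ct^l$. Integrate over the coefficients with indices $f-1,\dots,0$, in this order. At each step the variable enters only one remaining factor, with a multiplier bounded away from zero. We obtain

$$\int_{\mathcal P_k}\prod_{a=1}^f\big(1+|P(z_a)-v_a|/u\big)^{-\alpha}dP\lesssim Q\prod_{l<f}R_l^{-\alpha}\le Q^{1-\alpha f/k}.$$

The choice $\alpha=k/j$ gives (15). If $f>k$, then by the arithmetic–geometric mean inequality the product in (15) is at most the average, over the $k$-element subsets, of the products of $\omega^{f/k}$. Apply the last display with $k$ points and $\alpha=f/j$.

*Moments of one factor.* Let $g=\int\varphi_\sigma\,dG$. At a design point with coordinate $z$, put $v=|S|$. The conditional mean of $\psi_{a,P}$ is

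$$\begin{aligned}&\operatorname{sign}(S)\int\phi_P(z,y)\,[g(y-v)-g(y+v)]\,dy,&&a\le2,\\ &\int\phi_P(z,y)\,[g(y-v)-g(y+20\theta-v)+g(y+v)-g(y+20\theta+v)]\,dy,&&a\ge3.\end{aligned} \tag{16}$$

Write $g=g_1+g_2$, where $g_1$ collects the components with $\sigma\le\theta$. By (14) and the integral formula for $B$, the $g_1$-mass of $[-x,x]$ is at most $CF(u\theta)(x/(u\theta))^{1-k/j}$ for $x\ge u\theta$. Since $g_1$ is symmetric and unimodal, an interval of length $Cu\theta$ at distance $d\theta$ from zero has $g_1$-mass at most $CF(u\theta)\omega(d)$. By (12),

$$g_2\le B(\theta)/\theta\lesssim b/\theta,\qquad|g_2'|\le\int_{\sigma>\theta}\sigma^{-2}\,dG\lesssim b^{3/2}\theta^{-2}.$$

Since $g_2$ is even, each difference in (16) compares its values at points at most $20\theta$ apart. So the contribution of $g_2$ to (16) is $\lesssim ub^{3/2}\le F(u\theta)u^{k/j}$, by (14). Note also that $u^{k/j}\le C\omega(P(z))$. Set

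$$\Omega(z,P)=\omega(P(z))+\omega(P(z)-v/\theta)+\omega(P(z)+20-v/\theta).$$

The product $\psi_{a,P}\psi_{a,P'}$ vanishes unless $|P(z)-P'(z)|\le2C_1u$. We therefore have

$$nth\,|E(\psi_{a,P}\mid z)|\lesssim\nu\,\Omega(z,P), \tag{17}$$

$$nth\,E(|\psi_{a,P}\psi_{a,P'}|\mid z)\lesssim\big(nth\,ub+\nu\,\Omega(z,P)\big)\,\omega(P'(z)-P(z)). \tag{18}$$

*The second moment.* The $j$ sums in $T_I$ are independent. So $ET_I^2$ is the integral over $P$ and $P'$ of a product of $j$ factors, each equal to a covariance plus a product of two means. Bound them by (17) and (18), expand, and fix the design points.

Every factor contains exactly one function $\omega$ of $P'$. By (15) with $f=j$, integration over $P'$ contributes $\lesssim1$. If the term $nth\,ub$ is chosen in $j-f$ factors, then integration over $P$ contributes $\lesssim Q^{1-f/j}$. Hence $ET_I^2\lesssim(nth\,ub\,Q^{1/j}+\nu+\nu^2)^j$. Writing $A=A(t)=\nu^j/(th)$ and $L=L(t)$, we obtain

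$$\sum_IET_I^2\lesssim A/L+A+tA^2 . \tag{19}$$

*The mean.* We distinguish three kinds of cells.

(i) Suppose that $\theta/4\le|S|\le10\theta$ on $I$. Then $S$ has constant sign, and the brackets in (16) are nonnegative for each Gaussian component of $g$. So the integrand in $ET_I$ is nonnegative.

If $I$ is good, then $|S|/\theta$ is within $Ct^s=Cu$ of its Taylor polynomial of degree $k-1$. Take any $P$ whose coefficients differ from the Taylor coefficients by at most $u$. For large $C_1$, we have $P\in\mathcal P_k$, and $\phi_P(z,y)=1$ whenever $|y-v|\le u\theta$. The components with $\sigma\le u\theta$ then contribute at least $cF(u\theta)$ to each integral in (16). Thus $ET_I\ge c\nu^j$ for good cells.

(ii) Suppose that $|S|\le\theta/2$ on $I$, or that $|S|\ge19\theta/2$ on $I$. For $a=1,2$, the right side of (17) can then be replaced by $\nu u^{k/j}$. By (15) with $f=j-2$,

$$|ET_I|\lesssim\nu^j(Qu^k)^{2/j}\le\nu^jt^{2/j}.$$

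(iii) On any other cell, the range of $|S|$ contains $[\theta/4,\theta/2]$ or $[19\theta/2,10\theta]$. On an interval of length $ch$, the signal is within $\theta/16$ of a polynomial of degree at most $r$. In each cell of the third kind inside this interval, that polynomial is nonconstant and takes one of the values $\pm3\theta/8$, $\pm39\theta/4$. So there are $O(1/h)$ such cells in all. For each of them, $|ET_I|\lesssim\nu^j$ by (15) and (17).

Altogether, $\sum_IET_I\ge(c\tau-C\lambda^Ct^{2/j})A\gtrsim A$, since $1/t$ exceeds a large power of $\lambda$. By (19),

$$\Big(\sum_IET_I\Big)^2\Big/\sum_IET_I^2\gtrsim\min(A,AL,1/t).$$

The $T_I$ are independent, so the Chebyshev and Markov inequalities prove the lemma. □

Let $\Gamma$ be a large power of $\lambda$; the constants hidden in $\lesssim$ do not depend on this power. Let $S\in U(\Gamma^\beta\rho_j)$ and $G\in\mathcal G$. By Lemma 4, we may assume (12).

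For fixed $t$, the quantity $L_j$ in (3) increases with $\theta$, and $A_j$ is proportional to $h^{j-1}$. Since $\theta\ge c\Gamma^\beta\rho_j$, we have $A_j\min(1,L_j)\ge c\Gamma$ at this $\theta$ for some $t=t_0$.

Choose the power of two $u\in[\epsilon/\theta,1]$ that maximizes $F(u\theta)^{2j}u^{1-j}$, and put $M=nF(u\theta)$. By (13), the first condition in (14) holds. Moreover,

$$M\ge m,\qquad M^{2j}\ge c\,m^{2j}(u\theta/\epsilon)^{j-1},\qquad V_j(t,u)\le(u\theta/\epsilon)^{j-1}V_j(t,\epsilon/\theta).$$

Hence

$$A(t_0)\gtrsim\Gamma,\qquad A(t_0)L(t_0)\gtrsim\Gamma. \tag{20}$$

We have $V_j(t_0,u)\ge u^{j-1}$ and $(t_0h)^{j-1}\le h^{j/2}=(n\tau b^2)^{-j}$. So (20) implies

$$\Gamma u^{j-1}\lesssim\big(M/(nb^{3/2})\big)^{2j}. \tag{21}$$

Together with (13), this gives the second condition in (14). By (12), the right side of (21) is $\lesssim1$. Thus $u^{j-1}\lesssim1/\Gamma$, and $t_*=u^{1/s}$ is as small as Lemma 6 requires.

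The function $A(t)L(t)$ is proportional to $t^{j-1}/V_j(t,u)$. For $t<t_*$, the logarithmic derivative of $V_j$ with respect to $\log t$ is at most $k(k-1)/2<j-1$. For $t>t_*$, it equals $e_j\ge j-1$ if $s=\beta$, and it is at least $k_j(k_j+1)/2\ge j-1$ otherwise. So $AL$ increases up to $t_*$ and does not increase afterwards. In particular, $A(t_*)L(t_*)\gtrsim\Gamma$.

If $A(t_*)\ge\Gamma^{1/3}$, then (T3) is consistent by Lemma 6. Otherwise, let $t$ be the smallest power of two with $A(t)\ge\Gamma^{1/3}$. By (20), $t_*<t\le t_0$, so $A(t)L(t)\gtrsim\Gamma$. Since $A(t)\le2^j\Gamma^{1/3}$, we get $L(t)/A(t)\gtrsim\Gamma^{1/3}$, and (T2) is consistent by Lemma 5. This proves that $R(K_j,\Gamma^\beta\rho_j)\to0$.

It remains to pass from a fixed $j$ to the infimum in case (b). Here constants depend only on $\beta$. Let $j>J\ge2$, and let $\theta\le2$ and $t$ satisfy the inequality in (3) for $j$. Then $t,h\ge cn^{-2}$. With $w=\max(\epsilon/\theta,t^\beta)$, for both $i=j$ and $i=J$ we have

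$$A_i^{1/i}=mth\cdot n^{O(1/J)},\qquad L_i^{1/i}=mn^{-1/2}h^{1/4}w^{-1}\cdot n^{O(1/J)} .$$

Therefore $(A_J\min(1,L_J))^{1/J}\ge n^{-C/J}$. After multiplying $h$ by $n^{2C/J}$, the inequality in (3) holds for $J$. Hence $\min(1,\rho_2,\dots,\rho_J)\le n^{C/J}\bar\rho$. Since $J$ is arbitrary, $\rho^*\le n^{o(1)}\bar\rho$. □

## 4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We are in case (b), since $N\le m$. If $A_j\ge1$, then $t^\beta\ge\epsilon/\theta$, so $V_j=t^{e_j}$. As $e_j\ge j-1$, the product $A_jL_j$ does not increase with $t$. The best choice in (3) is thus $th=m^{-j/(j-1)}$, for which $A_j=1$. The conditions $t\le1$ and $L_j\ge1$ give

$$\rho_j=\max\big(m^{-\beta j/(j-1)},\tilde\rho_j\big),\qquad \tilde\rho_j=\big(n^{1/2}m^{-1-e_j/(j-1)}\big)^{\beta/(1/4+e_j/j)}=n^{-\kappa_j(\gamma)} . \tag{22}$$

At $\theta=\tilde\rho_j$, the above choice of $t$ satisfies $mn^{-1/2}h^{1/4}=t^{e_j/j}$. If $\tilde\rho_j<\rho_j$, then $t>1$, so that $h>n^2m^{-4}\ge N^{-2}$ and $\tilde\rho_j>\rho_2$. Hence $\inf_j\rho_j=\inf_j\tilde\rho_j$, and Theorem 1 gives the formula for $\rho^*$.

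To find the maximizing index, put

$$f_j(z)=1-\frac z4+e_j\Big(\frac1{j-1}-\frac zj\Big),\qquad f=\sup_{j\ge2}f_j .$$

For $\gamma>0$ and every $z$,

$$\kappa_j(\gamma)-\beta\gamma z=\frac{\beta\gamma}{1/4+e_j/j}\Big(f_j(z)-\frac1{2\gamma}\Big).$$

The function $f$ is continuous, decreases strictly to $-\infty$, and satisfies $f(0)=1+\beta$. So $\kappa(\gamma)>0$ exactly when $\gamma>1/(2+2\beta)$. In that case $\kappa(\gamma)=\beta\gamma z$, where $z>0$ solves $f(z)=1/(2\gamma)$. Moreover, $\kappa_j(\gamma)=\kappa(\gamma)$ if and only if $f_j(z)=f(z)$.

For $j\le r+1$, we have $e_j=j(j-1)/2$. For $j\ge r+1$, we have $e_j=\beta(j-1)-d$, where $d=\sum_{l=1}^r(\beta-l)>0$. Therefore

$$f_{j+1}(z)-f_j(z)=\begin{cases}(1-z)/2,&2\le j\le r,\\[2pt] \dfrac{\beta+d}{j(j+1)}\,(z_j-z),&j\ge r+1,\end{cases}\qquad z_j=\frac d{\beta+d}\cdot\frac{j+1}{j-1}. \tag{23}$$

The $z_j$ decrease strictly to $d/(\beta+d)>0$, and $z_{r+1}\le1$ because $2d\le\beta r$. By (23), an index $j\ge r+2$ is the only maximizer for $z_j<z<z_{j-1}$, and $2$ is a maximizer for $z\ge1$. Since $f(1)=5/4$, the theorem follows with $\gamma_j=1/(2f(z_j))$. □

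*Proof of Theorem 3.* The lower bound follows from Theorem 2. For the upper bound, we may take $\epsilon=m^{-2\beta}$. Put

$$a_j=\frac1\beta\Big(\frac14+\frac{e_j}j\Big),\qquad a_j'=1+\frac2j\Big(1+\frac{e_j}{j-1}\Big).$$

As $j\to\infty$, we have $a_j\to1+1/(4\beta)$ and $a_j'\to1$. So there is $j_0\ge r+2$ such that $a_j\ge a_j'$ for all $j\ge j_0$.

Fix $j\ge j_0$. Let $S\in U$ and $\|S\|_2\ge\rho=\Gamma\rho_j$, where $\Gamma$ is a large power of $\lambda$. Lemma 3 gives $\theta\ge c\rho\ge\epsilon$ and $\tau=c\rho^2/(\lambda\theta^2)$. By Lemma 4, we may assume (12).

Take $M=m$, and let $u$ be the smallest power of two with $u\ge\epsilon/\theta$. Let $t$ be the smallest power of two with $\tau A(t)\ge\lambda$. Put $D=(nb)^j(th)^{j-1}t^{e_j}$. Substituting the values of $b$, $t$, and $\tau$, we find

$$D^{1/j}\lesssim n^{1/2}m^{-1-e_j/(j-1)}\,\tau^{-a_j'/2}\,\theta^{-a_j}\lesssim(\tilde\rho_j/\theta)^{a_j}(\theta/\rho)^{a_j'}\le C\Gamma^{-a_j}.$$

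Since $m\le nB(\theta)\lesssim nb$ and $A(t)\ge1$, we have $t^{e_j}\lesssim D$. Hence $t\le1$. Also $th\ge m^{-2}$, so $u\le2t^\beta$ and $V_j(t,u)\le Ct^{e_j}$. Thus $A(t)/L(t)\le CD$, and (T2) is consistent by Lemma 5. We have shown that $\rho^*_{L_2}\lesssim\rho_j$ for every fixed $j\ge j_0$.

Set $\gamma^*=\gamma_{j_0}$. For $\gamma\le1/(2+2\beta)$, the bound $\rho^*_{L_2}\le1$ suffices. For $1/(2+2\beta)<\gamma\le\gamma^*$, we have $z\le z_{j_0}$ in the notation of the previous proof. Then $\kappa=\sup_{j\ge j_0}\kappa_j$ by (23). Moreover, $\kappa_j\le\beta\gamma z\le\beta\gamma$, so $\rho_j=n^{-\kappa_j(\gamma)}$ by (22). Taking the infimum over $j\ge j_0$ completes the proof. □
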